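\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amssymb,mathtools,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\relu}[1]{\left[ #1 \right]_+}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\Max}{\operatorname{Max}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}

\title{A Short Proof of the Depth Hierarchy for the Maximum\\in ReLU Networks via Tie Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

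\maketitle

\begin{abstract}
We give a short, self-contained proof of Safran's theorem that a depth-$k$ ReLU network computing the maximum of $d$ numbers on the unit cube has width at least $0.1d^{1+\frac{1}{2^{k-2}-1}}$. We leave the network untouched and move a single input. One small perturbation per layer makes that layer locally affine, while keeping many coordinates tied for the maximum. The last hidden layer can only handle a two-way tie, and the bound follows. The proof uses no homogenization, no estimates on the weights and no result from extremal graph theory. It also gives the constant $\frac18$, for all $d\ge1$ and $k\ge3$.
\end{abstract}

\section{Introduction}

The maximum of $d$ real numbers, denoted $\Max_d$, is the standard test case for exact computation by ReLU networks. Depth 2 is insufficient once $d\ge3$ \cite{mukherjee}, whereas depth 3 was recently shown to suffice for every $d$ \cite{brunck,zimmermann}. The remaining question is how wide a network of a given depth has to be. Safran \cite[Theorem~1.1]{safran} proved that width $0.1d^{1+\frac{1}{2^{k-2}-1}}$ is needed at each depth $3\le k\le\log_2(\log_2(d))$, with no assumption on the weights. To our knowledge, the original argument is the only proof of this theorem to date.

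In this paper, we prove the theorem from two elementary lemmas, in a slightly stronger form.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $k\ge3$. Every depth-$k$ ReLU network $\Ncal$ that agrees with $\Max_d$ on $[0,1]^d$ has width at least
\[
    \frac18\, d^{1+\frac{1}{2^{k-2}-1}}.
\]
\end{theorem}

The proof in \cite{safran} turns a network for $\Max_d$ into a shallower network for a smaller maximum. To do so, it makes the first hidden layer affine on an entire unit cube by sending some inputs to very negative values. The network must therefore first be rebuilt so that it is correct on all of $\reals^d$. Our observation is that it suffices to make the layer affine near \emph{one point}, provided that many coordinates of this point are tied for the maximum. Finding such a point is a question about hyperplanes alone. Table~\ref{tab:compare} shows what this saves.

\begin{table}[h]
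\centering\small
\begin{tabular}{@{}p{0.54\textwidth}p{0.41\textwidth}@{}}
\toprule
Ingredient in \cite{safran} (arXiv numbering) & In this paper\\
\midrule
Removing biases, doubling the width and extending to $\reals^d$ (Lemma~A.3, Proposition~A.4) & Not needed\\[3pt]
Exponentially large inputs, domination estimates and collapsing a layer (Appendices~A.2 and~A.3) & A generic point of a subspace (Lemma~\ref{lem:avoid})\\[3pt]
The weight graph, Tur\'an's theorem and Corollary~A.5 & One expectation (Lemma~\ref{lem:avoid})\\[3pt]
Determining the non-differentiable set of a depth-2 network (Lemma~A.1, Proposition~A.2) & The identity $\relu{z}-\relu{-z}=z$ (Lemma~\ref{lem:two})\\[3pt]
A separate theorem for depth 3 (Theorem~2.1) & Not needed\\
\bottomrule
\end{tabular}
\caption{The original proof and the present one.}
\label{tab:compare}
\end{table}

We next review the sources of our ideas and fix notation. Section~\ref{sec:sketch} outlines the argument, and Appendix~\ref{app:proofs} contains the complete proof, which relies on none of the cited results.

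\subsection{Additional related work}

\paragraph{Lower bounds for $\Max_d$}
Safran, Reichman and Valiant \cite{srv} used Mantel's theorem to neutralize the first layer of a depth-3 network with bounded weights. They also proved that width $d$ is necessary at any depth, a fact we use and reprove. Safran \cite{safran} neutralized the layers one after another, each time retaining a set of coordinates that contains the support of no neuron. We keep this overall strategy. The homogenization step of \cite{safran} also uses a random shift along the diagonal, together with the fact that a neuron is affine near any point where its pre-activation is non-zero. We let all the untied coordinates move as well, and this is what makes the rest of that machinery unnecessary.

Better constants are known at depth 3. Zimmermann \cite{zimmermann} reports a lower bound of $\binom d2-\lfloor 4d/3\rfloor$ on the width of the first hidden layer for $d\ge4$, due to Lu, and an extension of it to skip connections. We know these two results only through that report, which states them for two hidden layers.

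\paragraph{Depth-2 networks}
Lemma~\ref{lem:two} is a local form of the theorem of Mukherjee and Basu \cite{mukherjee} that depth 2 cannot compute $\Max_3$. We derive it from the folklore fact that the odd part of a bias-free depth-2 ReLU network is linear.

\paragraph{Parallel comparison algorithms}
Our induction mirrors Valiant's adversary argument for finding the maximum in few rounds of comparisons \cite{valiant}. Layers play the role of rounds, and tied coordinates play the role of undefeated elements. Both \cite{valiant} and \cite{safran} appeal to Tur\'an's theorem. We instead use the textbook sample-and-delete argument for independent sets \cite[Chapter~3]{alonspencer}, which is enough for our constant.

\subsection{Preliminaries and notation}

\paragraph{Notation and terminology}
Write $[d]=\{1,\ldots,d\}$ and $\relu{z}=\max\{0,z\}$. The standard basis of $\reals^d$ is $\be_1,\ldots,\be_d$, and we put $\bone_J=\sum_{i\in J}\be_i$ and $\bone=\bone_{[d]}$. The \emph{tie set} of $\bx\in\reals^d$ is
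\[
    T(\bx)\coloneqq\{i\in[d]:x_i=\Max_d(\bx)\}.
\]
A \emph{hyperplane} is a set $\{\bx:\inner{\bw,\bx}+b=0\}$ with $\bw\neq\bzero$, and its \emph{support} is $\{i:w_i\ne0\}$. A property holds \emph{near} $\bp$ if it holds on some open neighborhood of $\bp$.

\paragraph{Neural networks}
As in \cite{safran}, a ReLU network of \emph{depth} $k$ has $k-1$ hidden layers and an affine output:
\[
    \bh_0(\bx)=\bx,\qquad
    \bh_j(\bx)=\relu{W_j\bh_{j-1}(\bx)+\bb_j}\quad(j\in[k-1]),\qquad
    \Ncal(\bx)=\inner{\ba,\bh_{k-1}(\bx)}+a_0.
\]
Here $\relu{\cdot}$ acts entrywise, and all parameters are arbitrary reals. The entries of $W_j\bh_{j-1}+\bb_j$ are the \emph{pre-activations} of layer $j$. The \emph{width} is the largest number of rows of any $W_j$.

\section{Techniques and proof sketch}\label{sec:sketch}

Let $n$ denote the width. We start at the center of the cube, where all $d$ coordinates are tied, and give up some of the ties to get past each layer.

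\subsection{Step 1: Avoiding hyperplanes while keeping ties}

Suppose that the output of some layer is affine near the current point. The next layer can then bend there only along $n$ hyperplanes, and we wish to step off all of them. If we keep a set $J$ of coordinates tied, we are still free to move their common value and every coordinate outside $J$. A hyperplane that contains all these moves has its support inside $J$ and coefficients that sum to zero, so it involves at least \emph{two} coordinates of $J$. If each of the $m$ tied coordinates is put in $J$ with probability $\rho$, a given hyperplane is therefore unavoidable with probability at most $\rho^2$. Dropping one coordinate for each such hyperplane leaves at least $\rho m-\rho^2n$ on average, which is $m^2/(4n)$ for the best $\rho$ (Lemma~\ref{lem:avoid}).

\subsection{Step 2: The last hidden layer}

After $k-2$ moves, the network coincides with a depth-2 network near the current point $\bp$. Then $\Ncal(\bp+\bv)-\Ncal(\bp-\bv)$ is linear in small $\bv$. For the maximum, this difference is the largest plus the smallest of the entries $v_i$ with $i\in T(\bp)$, which is linear only if $|T(\bp)|\le2$ (Lemma~\ref{lem:two}).

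\subsection{Step 3: Repeated squaring}

By Step 1, each move replaces the ratio $m/(4n)$ by at least its square. The ratio starts at $d/(4n)$, and by Step 2 it ends at $2/(4n)$ or below. Hence $(d/(4n))^{2^{k-2}}\le2/(4n)$, and solving for $n$ gives the theorem.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:avoid}
Let $U\subseteq\reals^d$ be open, let $\bp\in U$, and let $n\ge m\coloneqq|T(\bp)|$. Given at most $n$ hyperplanes, there is a point $\bq\in U$ that lies on none of them and satisfies $|T(\bq)|\ge m^2/(4n)$.
\end{lemma}

\begin{proof}
Select each element of $T(\bp)$ independently with probability $\rho=m/(2n)$. Then, for each given hyperplane whose support has size at least two and was selected entirely, discard one element of that support. This occurs with probability at most $\rho^2$ per hyperplane, so the expected number of remaining elements is at least $\rho m-\rho^2n=m^2/(4n)$. Hence some $J\subseteq T(\bp)$ with $|J|\ge m^2/(4n)>0$ contains no support of size at least two.

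Let $L=\{\bx\in\reals^d:x_i=x_j\text{ for all }i,j\in J\}$. Suppose that one of the hyperplanes, $\inner{\bw,\bx}+b=0$, contains $L$. Substituting $\bzero$, the vectors $\be_i$ with $i\notin J$, and $\bone$ gives $b=0$, $w_i=0$ for $i\notin J$, and $\sum_iw_i=0$. As $\bw\ne\bzero$, its support is a subset of $J$ of size at least two, a contradiction. Each of the hyperplanes therefore meets $L$ in a set of measure zero in $L$.

The set $\{\bx\in U:T(\bx)=J\}$ is an open subset of $L$. It is non-empty, since it contains $\bp+\varepsilon\bone_J$ for small $\varepsilon>0$. It thus contains a point $\bq$ outside all the hyperplanes.
\end{proof}

\begin{lemma}\label{lem:two}
Suppose that $\Max_d=a_0+\sum_{\ell=1}^r a_\ell\relu{g_\ell}$ near $\bp$, where $a_0,\ldots,a_r\in\reals$ and $g_1,\ldots,g_r$ are affine. Then $|T(\bp)|\le2$.
\end{lemma}

\begin{proof}
Let $g$ be affine with gradient $\bw$. For small $\bv$, the difference $\relu{g(\bp+\bv)}-\relu{g(\bp-\bv)}$ equals $2\inner{\bw,\bv}$, $\inner{\bw,\bv}$ or $0$, according to whether $g(\bp)$ is positive, zero or negative. Writing $T=T(\bp)$, we conclude that there is a linear function $D$ such that, for all small $\bv$,
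\[
    D(\bv)=\Max_d(\bp+\bv)-\Max_d(\bp-\bv)=\max_{i\in T}v_i+\min_{i\in T}v_i.
\]
If $|T|\ge2$, then for small $\varepsilon>0$ this gives $2\varepsilon=D(\varepsilon\bone_T)=\sum_{i\in T}D(\varepsilon\be_i)=|T|\varepsilon$, so $|T|=2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $n$ be the width of $\Ncal$, and let $\bp_0=\frac12\bone$. We first note that $n\ge d$. Otherwise $W_1\bv=\bzero$ for some $\bv\ne\bzero$, so $\Ncal(\bp_0+t\bv)=\frac12$ for all $t$, whereas $\Max_d(\bp_0+t\bv)>\frac12$ for small $t\neq0$ of a suitable sign.

We claim that for each $j=0,\ldots,k-2$, there is a point $\bp_j\in(0,1)^d$ such that
\[
    \bh_j\text{ is affine near }\bp_j
    \qquad\text{and}\qquad
    \frac{|T(\bp_j)|}{4n}\ge\left(\frac{d}{4n}\right)^{2^j}.
\]
This holds for $j=0$. Given $\bp_j$ with $j<k-2$, let $U\subseteq(0,1)^d$ be an open neighborhood of $\bp_j$ on which $\bh_j$ is affine. On $U$, the at most $n$ pre-activations of layer $j+1$ agree with affine functions of $\bx$. Apply Lemma~\ref{lem:avoid} to the zero sets of those affine functions that are not constant, and call the resulting point $\bp_{j+1}$. Near $\bp_{j+1}$, each pre-activation is constant or has a fixed sign, so $\bh_{j+1}$ is affine. Moreover, $|T(\bp_{j+1})|/(4n)\ge\big(|T(\bp_j)|/(4n)\big)^2$, which proves the claim.

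Near $\bp_{k-2}$, the pre-activations of the last hidden layer are affine and $\Ncal=\Max_d$, so Lemma~\ref{lem:two} gives $|T(\bp_{k-2})|\le2$. With $s=2^{k-2}\ge2$, the claim yields $2/(4n)\ge(d/(4n))^s$, that is, $(4n)^{s-1}\ge d^s/2$. Therefore
\[
    n\;\ge\;\frac14\cdot2^{-\frac{1}{s-1}}\cdot d^{1+\frac{1}{s-1}}\;\ge\;\frac18\,d^{1+\frac{1}{2^{k-2}-1}},
\]
as required. \qed

\end{document}
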